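\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bM}{\bm{M}}
\newcommand{\nm}[1]{\Vert #1 \Vert_{\ell^2}}
\newcommand{\nw}[1]{\Vert #1 \Vert_{\ell^1_w}}
\newcommand{\best}{\sigma_{\bs,\bM}(x)_{\ell^1_w}}

\title{Sampling the tail: A short proof of stable and robust recovery for sparse in levels signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative hard thresholding and CoSaMP have natural versions for signals that are sparse in levels. Adcock, Brugiapaglia and King-Roskamp proved that both versions are stable and robust under a restricted isometry property. Their proof, like the standard ones for ordinary sparsity, compares the iterates with a best sparse approximation of the signal and estimates the discarded tail block by block. In this paper, we give a short, self-contained proof that compares the iterates with a random sparsification of the signal. One variance computation, an instance of Maurey's empirical method, then replaces the tail estimates, and one thresholding inequality serves both algorithms. We obtain both guarantees at full strength, with explicit constants and a smaller approximation term. We also show by example that the dependence of the weighted $\ell^1$ bound on the number of levels cannot be removed.
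\end{abstract}

\section{Introduction}

Compressed sensing seeks to reconstruct a vector $x\in\C^N$ from measurements $y=Ax+e\in\C^m$, using the knowledge that $x$ is nearly sparse. In the \textit{sparsity in levels} model \cite{AHPR,BH}, the coordinates are divided into $r$ levels, each with its own sparsity $s_i$. Iterative Hard Thresholding (IHT) \cite{BD} and Compressive Sampling Matching Pursuit (CoSaMP) \cite{NT} adapt to this model by thresholding each level separately. The resulting algorithms are called IHTL and CoSaMPL. This paper gives a simpler proof of their recovery guarantees, which are the two main theorems of Adcock, Brugiapaglia and King-Roskamp \cite[Theorems 5.1 and 5.2]{ABK}.

\subsection{Motivations}

A guarantee of this kind is proved in two stages. First, one shows that the iterates approach any sparse vector $v$, up to an error proportional to $\nm{y-Av}$. Second, one chooses $v$ so that both $x-v$ and $A(x-v)$ are small. The customary choice keeps the largest entries of $x$. But then $x-v$ is not sparse, so it must be sorted and cut into sparse blocks before the restricted isometry property applies. Each block is compared with its predecessor, and the norm of $x-v$ itself needs a separate estimate. With levels, the blocks carry two indices and a weight.

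The first stage, however, holds for \textit{every} sparse $v$. We are therefore free to pick a $v$ whose error is easy to compute.

\subsection{Contributions}

We prove Theorems~\ref{t:iht} and~\ref{t:cosamp}, which contain the two main theorems of \cite{ABK}. The proof uses only elementary linear algebra and probability. It simplifies the existing arguments in two ways.

The main change is in the second stage. We keep the $s_i$ largest entries of $x$ in level $i$ and replace the rest by $s_i$ random samples. A single variance identity then bounds $x-v$ and $A(x-v)$ together, in all levels at once. The block decomposition, the comparison of consecutive blocks and Stechkin's inequality all disappear. So does the restricted isometry property, since this stage now needs only the column norms of $A$.

In the first stage, the levels are never treated one at a time. One lemma covers the thresholding step of IHTL and both the selection and the pruning steps of CoSaMPL. The analysis of CoSaMPL reduces to three inequalities in two scalars, which we combine without solving a quadratic inequality.

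\subsection{Previous work}

IHTL and CoSaMPL were proposed in \cite{ABK19} and are instances of the model-based algorithms of \cite{BCDH}. Their analysis in \cite{ABK} adapts that of Foucart and Rauhut \cite[Theorems 6.18 and 6.27, Lemma 6.23]{FR}, to which it refers for part of the CoSaMP calculation.

With one level, the ingredients of our first stage are known. The treatment of the tail as noise and the three-step analysis of CoSaMP appear in Needell and Tropp \cite{NT}. Lemma~\ref{l:gradient} is standard, and the exchange argument in Lemma~\ref{l:threshold} is that of Foucart \cite{F}; see also \cite{FR}. Song, Xia and Liu \cite{SXL} used such an argument for pruning as well as selection, and the threshold $1/2$ and the rate in Theorem~\ref{t:cosamp} are theirs in the one-level case. Shen and Li \cite{SL} and Zhao and Luo \cite{ZL} obtained the sharp thresholding constant $(1+\sqrt5)/2$. Our deduction of the IHTL recursion follows \cite{ZL}, which reaches the one-level thresholds $0.618$ for IHT and $0.5102$ for CoSaMP. We do not pursue these constants. For the second stage, \cite{ZL} refers to \cite[Lemma 6.23]{FR}, and the recent framework of Chen and Maleki \cite{CM} also measures the tail by a sum over blocks.

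Random sparsification is due to Maurey \cite{P}. It is a standard tool for oracle inequalities in regression \cite[Chapter 3]{RH}, and the variant that keeps the largest entries and samples the others also comes from that literature. It has further been used to extend lower bounds on $\nm{Az}$ from sparse to approximately sparse $z$ \cite{LM,O}. What we add is its use, level by level, to choose the comparison vector for IHTL and CoSaMPL. We are not aware of an earlier proof of these guarantees, or of their one-level versions, along these lines.

\subsection{Outline}

Sections~\ref{s:model} and~\ref{s:algs} define the model and the algorithms. The guarantees are stated and discussed in Section~\ref{s:main} and proved in Section~\ref{s:proofs}. Section~\ref{s:open} lists two remaining questions.

\subsection{Notation}

For $\Delta\subseteq\{1,\ldots,N\}$, let $\Delta^c$ be its complement and $P_\Delta$ the projection that sets the entries outside $\Delta$ to zero. The standard basis of $\C^N$ is $\bm{e}_1,\ldots,\bm{e}_N$, and $A^*$ is the adjoint of $A$. For positive weights $w_j$, put $\nw{z}=\sum_j w_j|z_j|$.

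\section{Preliminaries: Sparsity in levels}\label{s:model}

Fix $\bM=(M_1,\ldots,M_r)$ with $0=M_0<M_1<\cdots<M_r=N$. The $i$th \textit{level} is $\Lambda_i=\{M_{i-1}+1,\ldots,M_i\}$.

\begin{definition}
Let $\bt=(t_1,\ldots,t_r)$ be a vector of positive integers. Then $D_{\bt,\bM}$ is the family of index sets $\Delta$ with $|\Delta\cap\Lambda_i|\le t_i$ for all $i$, and $\Sigma_{\bt,\bM}$ is the set of vectors whose support lies in $D_{\bt,\bM}$.
\end{definition}

We allow $t_i>|\Lambda_i|$, so that multiples of $\bt$ always make sense. The union of a set in $D_{\bt,\bM}$ and a set in $D_{\bt',\bM}$ lies in $D_{\bt+\bt',\bM}$.

\begin{definition}
The \textit{Restricted Isometry Constant in Levels (RICL)} $\delta_{\bt,\bM}$ of $A\in\C^{m\times N}$ is the least $\delta\ge0$ for which
\begin{equation}\label{e:rip}
\bigl|\,\nm{Az}^2-\nm{z}^2\bigr|\le\delta\nm{z}^2,\qquad z\in\Sigma_{\bt,\bM}.
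\end{equation}
\end{definition}

From now on, fix local sparsities $\bs=(s_1,\ldots,s_r)$ and weights that are constant on levels, so that $w_j=w^{(i)}>0$ for $j\in\Lambda_i$. As in \cite{ABK}, set
\[
\best=\min_{z\in\Sigma_{\bs,\bM}}\nw{x-z},\qquad
\zeta=\sum_{i=1}^r (w^{(i)})^2s_i,\qquad
\xi=\min_{1\le i\le r}(w^{(i)})^2s_i.
\]
We take every $s_i\ge1$. This is implicit in the theorems of \cite{ABK}, whose bounds divide by $\sqrt\xi$.

\section{Algorithm definitions}\label{s:algs}

For $g\in\C^N$, let $L_{\bt,\bM}(g)$ consist of the indices of the $\min\{t_i,|\Lambda_i|\}$ entries of $g$ of largest modulus in each level $\Lambda_i$. Ties may be broken arbitrarily. Put $H_{\bt,\bM}(g)=P_{L_{\bt,\bM}(g)}g$. By construction, $L_{\bt,\bM}(g)\in D_{\bt,\bM}$ and
\begin{equation}\label{e:max}
\nm{P_\Delta g}\le\nm{P_{L_{\bt,\bM}(g)}g},\qquad \Delta\in D_{\bt,\bM}.
\end{equation}
Given $A$ and $y$, we denote the gradient step by
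\[
G(z)=z+A^*(y-Az).
\]

\begin{tcolorbox}
$\mathrm{IHTL}(A,y,\bt,\bM)$\\
\textbf{Initialization:} $x^{(0)}=0$\\
\textbf{Iterate:} For $n=0,1,\ldots$, set $x^{(n+1)}=H_{\bt,\bM}(G(x^{(n)}))$.
\end{tcolorbox}

\begin{tcolorbox}
$\mathrm{CoSaMPL}(A,y,\bt,\bM)$\\
\textbf{Initialization:} $x^{(0)}=0$\\
\textbf{Iterate:} For $n=0,1,\ldots$, set
\begin{align*}
U^{(n+1)}&=\supp(x^{(n)})\cup L_{2\bt,\bM}(A^*(y-Ax^{(n)})) &&\text{(selection)}\\
u^{(n+1)}&\in\argmin\{\nm{y-Az}:\supp(z)\subseteq U^{(n+1)}\} &&\text{(least squares)}\\
x^{(n+1)}&=H_{\bt,\bM}(u^{(n+1)}) &&\text{(pruning)}
\end{align*}
\end{tcolorbox}

\section{Main results}\label{s:main}

Both algorithms are run with $\bt=2\bs$. The first result is \cite[Theorem 5.1]{ABK} with explicit constants.

\begin{theorem}\label{t:iht}
Let $A\in\C^{m\times N}$ have $\delta=\delta_{6\bs,\bM}<1/\sqrt3$, and put $\rho=\sqrt3\,\delta$ and $\tau=8/(1-\rho)$. Let $x\in\C^N$ and $e\in\C^m$ be arbitrary, and let $y=Ax+e$. For every $n\ge0$, the iterates of $\mathrm{IHTL}(A,y,2\bs,\bM)$ obey
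\begin{align}
\nw{x-x^{(n)}}&\le 5\tau\frac{\sqrt\zeta}{\sqrt\xi}\,\best+2\tau\sqrt\zeta\,\nm{e}+2\sqrt\zeta\,\rho^n\nm{x},\label{e:main1}\\
\nm{x-x^{(n)}}&\le\frac{3\tau}{\sqrt\xi}\,\best+\tau\nm{e}+\rho^n\nm{x}.\label{e:main2}
\end{align}
\end{theorem}

The second result concerns CoSaMPL.

\begin{theorem}\label{t:cosamp}
Let $A\in\C^{m\times N}$ have $\delta=\delta_{8\bs,\bM}<1/2$, and put
\[
\rho=\sqrt{\frac{2\delta^2(1+2\delta^2)}{1-\delta^2}}<1,\qquad\tau=\frac{8}{1-\rho}.
\]
Let $x\in\C^N$ and $e\in\C^m$ be arbitrary, and let $y=Ax+e$. For every $n\ge0$, the iterates of $\mathrm{CoSaMPL}(A,y,2\bs,\bM)$ obey \eqref{e:main1} and \eqref{e:main2}.
\end{theorem}

This contains \cite[Theorem 5.2]{ABK}. The rate there is larger, with $1+3\delta^2$ in place of $1+2\delta^2$, and the hypothesis is $\delta<\frac12(\sqrt{11/3}-1)^{1/2}\approx0.478$. (The closed form printed in that statement is the square of this number. Both values are below $1/2$.)

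\subsection{Discussion}

The proof gives a slightly better approximation term. Write
\begin{equation}\label{e:theta}
q=x-H_{\bs,\bM}(x),\qquad \sigma_i=\sum_{j\in\Lambda_i}|q_j|,\qquad
\theta=\Bigl(\sum_{i=1}^r\frac{\sigma_i^2}{s_i}\Bigr)^{1/2}.
\end{equation}
Because the weights are constant on levels, $\best=\nw{q}=\sum_iw^{(i)}\sigma_i$. Since $w^{(i)}\sqrt{s_i}\ge\sqrt\xi$, it follows that
\begin{equation}\label{e:compare}
\theta\le\sum_{i=1}^r\frac{\sigma_i}{\sqrt{s_i}}\le\frac{\best}{\sqrt\xi}.
\end{equation}
We prove both theorems through the bounds \eqref{e:sharp1} and \eqref{e:sharp2} below, which involve $\theta$. When the numbers $\sigma_i/\sqrt{s_i}$ are all equal, the first inequality in \eqref{e:compare} loses a factor $\sqrt r$. For such signals, \eqref{e:sharp2} improves the first term of \eqref{e:main2} by at least this factor, whatever the weights.

For general signals, the question is raised in \cite[Section 5.1]{ABK} whether the factor $\sqrt{\zeta/\xi}$ in \eqref{e:main1} is needed. The following example, which is not used later, shows that it is.

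\begin{remark}
Take $r\ge2$ levels of size $8$, with $s_i=w^{(i)}=1$, so that $\zeta/\xi=r$. Let $f$ be a unit vector with one entry equal to $(r-1)^{-1/2}$ in each of the levels $2,\ldots,r$. For $0<\delta<1/2$, set
\[
A=\bigl(I+\delta(\bm{e}_7f^*+f\bm{e}_7^*)\bigr)^{1/2},\qquad x=(3,3,2,2,2,2,1,0,\ldots,0),\qquad e=0.
\]
The extreme eigenvalues $1\pm\delta$ of $A^*A$ have eigenvectors $\bm{e}_7\pm f\in\Sigma_{\bs,\bM}$, so $\delta_{6\bs,\bM}=\delta_{8\bs,\bM}=\delta$. With $z=3\bm{e}_1+3\bm{e}_2+\delta f$, we have
\[
A^*y=x+\delta f,\qquad A^*(y-Az)=(0,0,2,2,2,2,1-\delta^2,0,\ldots,0).
\]
Hence a step of IHTL maps both $0$ and $z$ to $z$. So does a step of CoSaMPL. Indeed, in both cases the selected set $U$ contains $\supp(z)$ and omits the index $7$, so that $P_UA^*AP_U=P_U$ and the least-squares solution is $P_U(x+\delta f)$. For both algorithms and all $n\ge1$, therefore,
\[
\nw{x-x^{(n)}}=9+\delta\sqrt{r-1},\qquad\text{while}\qquad\best=12.
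\]
Letting $n\to\infty$ shows that, for fixed $\delta$, the coefficient of $\best$ in \eqref{e:main1} must be at least of order $\sqrt r=\sqrt{\zeta/\xi}$ in this example.
\end{remark}

\section{Proofs}\label{s:proofs}

\subsection{Outline}

For each algorithm we establish the one-step estimate
\begin{equation}\label{e:step}
\nm{x^{(n+1)}-v}\le\rho\nm{x^{(n)}-v}+8\nm{y-Av}\qquad\text{for all } v\in\Sigma_{2\bs,\bM},\ n\ge0.
\end{equation}
It follows from Lemma~\ref{l:gradient} on the gradient step and Lemma~\ref{l:threshold} on thresholding. Lemma~\ref{l:sample} constructs a suitable $v$ by sampling. Theorem~\ref{t:transfer} inserts this $v$ into \eqref{e:step} to obtain the error bounds.

\subsection{Preliminary lemmas}

\begin{lemma}\label{l:gradient}
Let $\delta=\delta_{\bt,\bM}\le1$, and let $\Omega\in D_{\bt,\bM}$ contain $\supp(z-v)$. Then
\[
\nm{P_\Omega(G(z)-v)}\le\delta\nm{z-v}+\sqrt2\,\nm{y-Av}.
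\]
\end{lemma}

\begin{proof}
With $B=AP_\Omega$, we have $P_\Omega(G(z)-v)=(P_\Omega-B^*B)(z-v)+B^*(y-Av)$. By \eqref{e:rip}, the Hermitian matrix $P_\Omega-B^*B$ has operator norm at most $\delta$, and $B$ has operator norm at most $\sqrt{1+\delta}\le\sqrt2$.
\end{proof}

\begin{lemma}\label{l:threshold}
Let $g\in\C^N$ and $p\in\Sigma_{\bt,\bM}$. Put $S=\supp(p)$, $T=L_{\bt,\bM}(g)$ and $h=P_{S\cup T}(g-p)$. Then
\[
\text{(i)}\quad\nm{P_{T^c}p}\le\sqrt2\,\nm{h},\qquad\qquad
\text{(ii)}\quad\nm{H_{\bt,\bM}(g)-p}\le\sqrt3\,\nm{h}.
\]
\end{lemma}

\begin{proof}
Take $\Delta=S$ in \eqref{e:max} and cancel the entries in $S\cap T$. This gives $\nm{P_{S\setminus T}g}\le\nm{P_{T\setminus S}g}=\nm{P_{T\setminus S}h}$. Hence
\[
\nm{P_{T^c}p}=\nm{P_{S\setminus T}(g-h)}\le\nm{P_{T\setminus S}h}+\nm{P_{S\setminus T}h}\le\sqrt2\,\nm{h}.
\]
Part (ii) follows, because $H_{\bt,\bM}(g)-p=P_Th-P_{T^c}p$ and these two terms are orthogonal.
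\end{proof}

The next lemma replaces the usual tail estimates. Its hypothesis holds in both main theorems, as one sees by taking $z=\bm{e}_j$ in \eqref{e:rip}. Recall $q$, $\sigma_i$ and $\theta$ from \eqref{e:theta}.

\begin{lemma}\label{l:sample}
Suppose that $\nm{A\bm{e}_j}^2\le2$ for all $j$. For each $x\in\C^N$ there is a $v\in\Sigma_{2\bs,\bM}$ with
\[
\nm{x-v}^2+\nm{A(x-v)}^2\le3\theta^2,\qquad\nw{x-v}\le2\best.
\]
\end{lemma}

\begin{proof}
Take independent random vectors $X_{i,l}$, indexed by the levels $i$ with $\sigma_i>0$ and by $l=1,\ldots,s_i$, such that
\[
X_{i,l}=\frac{\sigma_i}{s_i}\,\frac{q_j}{|q_j|}\,\bm{e}_j\quad\text{with probability }\frac{|q_j|}{\sigma_i},\qquad j\in\Lambda_i\cap\supp(q).
\]
Let $V=H_{\bs,\bM}(x)+\sum_{i,l}X_{i,l}$. Every outcome of $V$ lies in $\Sigma_{2\bs,\bM}$ and satisfies
\[
\nw{x-V}\le\nw{q}+\sum_iw^{(i)}\sigma_i=2\best.
\]
Since $\Ex X_{i,l}=P_{\Lambda_i}q/s_i$, we have $\Ex V=x$. The norm defined by $\Vert z\Vert_A^2=\nm{z}^2+\nm{Az}^2$ comes from an inner product, so the variances of independent vectors add:
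\[
\Ex\Vert V-x\Vert_A^2=\sum_{i,l}\bigl(\Ex\Vert X_{i,l}\Vert_A^2-\Vert\Ex X_{i,l}\Vert_A^2\bigr)\le\sum_is_i\cdot\frac{3\sigma_i^2}{s_i^2}=3\theta^2.
\]
Some outcome $v$ of $V$ therefore has $\Vert v-x\Vert_A^2\le3\theta^2$.
\end{proof}

Randomness serves only to show that $v$ exists. The resulting guarantees are deterministic and hold for all $x$ simultaneously.

\begin{theorem}\label{t:transfer}
Suppose that $\nm{A\bm{e}_j}^2\le2$ for all $j$. Let $y=Ax+e$, $0\le\rho<1$ and $\tau=8/(1-\rho)$. If a sequence in $\Sigma_{2\bs,\bM}$ starts at $x^{(0)}=0$ and satisfies \eqref{e:step}, then for all $n\ge0$,
\begin{align}
\nw{x-x^{(n)}}&\le2\best+2\sqrt\zeta\,\bigl(2\tau\theta+\tau\nm{e}+\rho^n\nm{x}\bigr),\label{e:sharp1}\\
\nm{x-x^{(n)}}&\le3\tau\theta+\tau\nm{e}+\rho^n\nm{x}.\label{e:sharp2}
\end{align}
In particular, \eqref{e:main1} and \eqref{e:main2} hold.
\end{theorem}

\begin{proof}
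The vector $v$ of Lemma~\ref{l:sample} has $\nm{v}\le\nm{x}+\sqrt3\,\theta$ and $\nm{y-Av}\le\nm{e}+\sqrt3\,\theta$. Also $\sqrt3(1+\tau)\le2\tau$, because $\tau\ge8$. Iterating \eqref{e:step} thus gives
\[
\nm{x^{(n)}-v}\le\rho^n\nm{v}+\tau\nm{y-Av}\le2\tau\theta+\tau\nm{e}+\rho^n\nm{x}.
\]
Adding $\nm{x-v}\le\sqrt3\,\theta\le\tau\theta$ proves \eqref{e:sharp2}. Next, $x^{(n)}-v\in\Sigma_{4\bs,\bM}$, so the squared weights on its support sum to at most $4\zeta$. By the Cauchy--Schwarz inequality, $\nw{x^{(n)}-v}\le2\sqrt\zeta\,\nm{x^{(n)}-v}$. Adding $\nw{x-v}\le2\best$ proves \eqref{e:sharp1}. The last assertion follows from \eqref{e:compare} and $2\le\tau\sqrt{\zeta/\xi}$.
\end{proof}

The iterates of both algorithms lie in $\Sigma_{2\bs,\bM}$, so it remains only to check \eqref{e:step}. In the next two subsections, fix $n\ge0$ and $v\in\Sigma_{2\bs,\bM}$, and write $\eta=\sqrt2\,\nm{y-Av}$.

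\subsection{Proving Theorem~\ref{t:iht} on IHTL}

\begin{proof}
The set $\Omega=L_{2\bs,\bM}(G(x^{(n)}))\cup\supp(x^{(n)})\cup\supp(v)$ lies in $D_{6\bs,\bM}$. Apply Lemma~\ref{l:threshold}(ii) with $\bt=2\bs$, $g=G(x^{(n)})$ and $p=v$, and then Lemma~\ref{l:gradient}:
\[
\nm{x^{(n+1)}-v}\le\sqrt3\,\nm{P_\Omega(G(x^{(n)})-v)}\le\sqrt3\,\delta\nm{x^{(n)}-v}+\sqrt3\,\eta.
\]
Since $\sqrt6<8$, this gives \eqref{e:step}, and Theorem~\ref{t:transfer} applies.
\end{proof}

\subsection{Proving Theorem~\ref{t:cosamp} on CoSaMPL}

\begin{proof}
Write $U=U^{(n+1)}$ and $u=u^{(n+1)}$. As $U\in D_{6\bs,\bM}$, the set $\Omega=U\cup\supp(v)$ lies in $D_{8\bs,\bM}$. It contains the supports of $x^{(n)}$, $u$ and $v$, so Lemma~\ref{l:gradient} applies on $\Omega$ with $z=x^{(n)}$ and with $z=u$. Put
\[
a=\nm{u-P_Uv},\qquad b=\nm{P_{U^c}v},\qquad\text{so that}\qquad\nm{u-v}^2=a^2+b^2.
\]
Each line of the algorithm yields one inequality.

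\smallskip
\textit{Selection.} Apply Lemma~\ref{l:threshold}(i) with $\bt=4\bs$, $g=A^*(y-Ax^{(n)})$ and $p=v-x^{(n)}$. Here $T\subseteq U$, $S\cup T\subseteq\Omega$ and $g-p=G(x^{(n)})-v$. Since $p$ agrees with $v$ outside $U$,
\begin{equation}\label{e:select}
b\le\nm{P_{T^c}p}\le\sqrt2\,\nm{P_\Omega(G(x^{(n)})-v)}\le\sqrt2\,\bigl(\delta\nm{x^{(n)}-v}+\eta\bigr).
\end{equation}

\textit{Least squares.} The normal equations $P_UA^*(y-Au)=0$ say that $u=P_UG(u)$. Hence
\begin{equation}\label{e:ls}
a=\nm{P_U(G(u)-v)}\le\delta\sqrt{a^2+b^2}+\eta.
\end{equation}

\textit{Pruning.} Apply Lemma~\ref{l:threshold}(ii) with $\bt=2\bs$, $g=u$ and $p=P_Uv$. Since $x^{(n+1)}$ is supported in $U$,
\begin{equation}\label{e:prune}
\nm{x^{(n+1)}-v}^2=\nm{x^{(n+1)}-P_Uv}^2+b^2\le3a^2+b^2.
\end{equation}

To combine these, let $\lambda=\delta/\sqrt{1-\delta^2}$. Then $\delta\sqrt{1+\lambda^2}=\lambda$, and $\delta<1/2$ gives $1+3\lambda^2<2$. In particular, $\rho=\sqrt2\,\delta\sqrt{1+3\lambda^2}\le2\delta<1$. We claim that
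\[
a\le\lambda b+2\eta.
\]
Indeed, suppose that $d=a-\lambda b$ is positive. The triangle inequality in $\mathbb{R}^2$ gives $\sqrt{a^2+b^2}\le\sqrt{1+\lambda^2}\,b+d$. So \eqref{e:ls} implies $d\le\delta d+\eta$, and thus $d\le2\eta$.

Now use \eqref{e:prune}, the claim, the triangle inequality in $\mathbb{R}^2$ again, and finally \eqref{e:select}:
\[
\nm{x^{(n+1)}-v}\le\sqrt{1+3\lambda^2}\;b+2\sqrt3\,\eta\le\rho\nm{x^{(n)}-v}+(2+2\sqrt3)\,\eta.
\]
Since $\sqrt2\,(2+2\sqrt3)<8$, this gives \eqref{e:step}, and Theorem~\ref{t:transfer} applies.
\end{proof}

\section{Open problems}\label{s:open}

Lemma~\ref{l:sample} does not refer to any algorithm. It turns an $\ell^2$ guarantee for vectors in $\Sigma_{2\bs,\bM}$ under arbitrary noise into one for all vectors. For the levels version of orthogonal matching pursuit proposed in \cite{ABK}, it would therefore suffice to treat exactly sparse signals with noise. We have not done so. A second question is to find the largest RICL thresholds for IHTL and CoSaMPL, and to decide whether they coincide with the optimal thresholds for one level.

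\end{document}
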